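# Markov neighborhood regression without eigenvalue conditions: polynomial-time inference for generalized linear models with walk-summable features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong collinearity is a basic obstacle to high-dimensional inference. Sun and Liang justified Markov neighborhood regression for generalized linear models under eigenvalue, incoherence, minimum-signal and graph-sparsity conditions. This article shows that none of these is needed when the inverse covariance matrix of the features is walk-summable up to a constant factor, provided that the selection steps may add two features at a time. The graph is unknown, and its degree, its treewidth and the condition number are unrestricted. The method runs in polynomial time and gives a valid root-$n$ confidence interval for every coefficient up to the optimal sparsity $o(\sqrt n/\log p)$. With strong signals the range extends to $o(\sqrt n)$. Its selection step attains the prediction rate of best subset selection up to sparsity $o(n/\log p)$. Well-conditioned designs are covered by the same theorem.

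**KEYWORDS:** collinearity, confidence interval, graphical model, stepwise regression, walk-summability

## 1 | INTRODUCTION

In many modern datasets the dimension $p$ exceeds the sample size $n$, and confidence intervals and *P*-values are wanted for individual regression coefficients. The available methods include the desparsified Lasso and its relatives,[1-4] double selection,[5] and Markov neighborhood regression (MNR).[6,7] A typical guarantee allows $s=o(\sqrt n/\log p)$ nonzero coefficients, and this order cannot be improved in general.[8] Later work relaxes it when most signals are strong,[9] or when the feature of interest has a very sparse neighborhood.[10-12] These guarantees rest on Lasso-type error bounds or on consistent selection, which are verified under restricted eigenvalue conditions. Such conditions fail once two relevant features are nearly collinear, as happens for measurements taken at nearby times or places.

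Best subset selection predicts well under any collinearity, but it takes exponential time, and there is evidence that efficient methods cannot match it for all designs.[13] Kelner, Koehler, Meka and Rohatgi found efficient estimators for ill-conditioned Gaussian linear regression in three cases: a known graph of small treewidth,[14] a known covariance matrix with few outlying eigenvalues,[15] and collinearity caused by a few latent variables.[16] The closest work to ours is Reference 17, which learns walk-summable Gaussian graphical models without a bound on the condition number. There the response is itself a node of the walk-summable model, which restricts its coefficients. To our knowledge, for walk-summable features and *arbitrary* sparse coefficients, no polynomial-time method was known to give valid intervals, or even to attain the prediction rate $s\log p/n$.

This article obtains both, for generalized linear models (GLMs) and without knowledge of the graph. The main observation is that in a walk-summable model, any set of $m$ omitted features contains a pair that explains at least a fraction $1/m$ of what the whole set explains. No such bound holds for single features. We therefore run the selection steps of MNR with pairs.

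Section 2 recalls the MNR method and its theory. Section 3 gives the new algorithm and the main theorem. Section 4 presents examples, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 | A BRIEF REVIEW OF MNR AND ITS CONDITIONS

We observe $n$ independent copies of $(Y,X)$, where $X=(X_0,X_1,\ldots,X_p)^\top$, $X_0\equiv1$, and

$$f(y\mid x)=c(y,\sigma)\exp\{[y\,x^\top\beta-\varphi(x^\top\beta)]/\sigma^2\}.\tag{1}$$

Let $V=\{1,\ldots,p\}$ and let $\Sigma$ be the covariance matrix of $X_V$. Put $S_*=\{l\in V:\beta_l\ne0\}$ and $s=|S_*|+1$. We take $p\ge n$; otherwise $\log p$ is to be read as $\log n$. We write $a\prec b$ for $a/b\to0$.

MNR forms an estimate $\hat S$ of $S_*$ and an estimate $\hat\xi_j$ of the Markov blanket of $X_j$. It then makes inference on $\beta_j$ in the subset GLM with the features

$$D_j=\{j\}\cup\hat\xi_j\cup\hat S.\tag{2}$$

Theorem 1 of Sun and Liang[7] states that this is valid when the features form a mixed graphical model of maximum degree $k$ and $s,k\prec\min\{n/\log p,\sqrt n\}$. Their proof recovers $S_*$ and the blankets exactly. It assumes a bounded largest eigenvalue of the sample covariance matrix. It also assumes restricted strong convexity, a lower eigenvalue bound, incoherence and a minimum signal strength, for the outcome regression and for every nodewise regression.

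## 3 | EXTENSION OF THE MNR METHOD TO ILL-CONDITIONED FEATURES

Throughout, $\|a\|^2=E(X^\top a)^2$, and $\|a\|_2$ is the Euclidean norm. For $T\subset V$, let $\mathbb R^T$ be the space of coefficient vectors supported on $T\cup\{0\}$. The residual variance of the linear regression of $X_j$ on $X_T$, $j\notin T$, is

$$v(j\mid T)=\min\{\|a\|^2:a\in\mathbb R^{T\cup\{j\}},\ a_j=1\}.$$

A symmetric matrix is *walk-summable*[18] if replacing each off-diagonal entry by minus its absolute value gives a positive definite matrix. A positive definite matrix has *width two*[19] if it is a finite sum $\sum_eq_eq_e^\top$ in which each $q_e$ has at most two nonzero entries. Walk-summable matrices have width two (Section A.1).

Fix a constant $K\ge1$, and call $U\subset V$ *admissible* if $|U|\le n/(K\log p)$. We require that every admissible $U$ satisfy at least one of the following:

$$K^{-1}P^{-1}\preceq\Sigma_{UU}\preceq KP^{-1}\quad\text{for some }P\text{ of width two},\tag{3}$$

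$$\Sigma_{UU}\succeq K^{-1}\operatorname{diag}(\Sigma_{UU}).\tag{4}$$

Condition (4) is the usual sparse eigenvalue condition. Condition (3) is the new alternative, and it places no bound on any eigenvalue. The matrix $P$ is not used by the algorithm.

To see why pairs help, suppose that the partial covariance matrix of $X_G$ given $X_T$ is $Q^{-1}$, where $Q=\sum_eq_eq_e^\top$ has width two. Let $y$ hold the covariances of $X_G$ with the residual of a regression on $X_T$. Since $\sum_eq_e^\top Q^{-1}q_e=\operatorname{tr}(Q^{-1}Q)=|G|$,

$$y^\top Qy=\sum_e(y^\top q_e)^2\le|G|\,\max_e\frac{(y^\top q_e)^2}{q_e^\top Q^{-1}q_e}.\tag{5}$$

The left side is the drop in residual variance from adding all of $G$. Each ratio on the right is at most the drop from adding one pair. For electrical networks, the trace identity used here is Foster's theorem.[20]

Split the data into a pilot sample of size $\lfloor\pi n\rfloor$, with $\pi\in(0,1)$ fixed, and a main sample of size $N=n-\lfloor\pi n\rfloor$. Denote the two sample averages by $\mathbb P_0$ and $\mathbb P_N$. Put

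$$\mathcal L(b)=\mathbb P_0\{\varphi(X^\top b)-YX^\top b\},\qquad\ell(T)=\min_{b\in\mathbb R^T}\mathcal L(b).$$

---

**Algorithm 1.** Markov neighborhood regression with pair steps, with tuning parameters $\lambda$ and $\gamma$

(a) (*Variable selection*) Start from $T=\emptyset$ and the smallest $\mu\in\{\lambda,2\lambda,4\lambda,\ldots\}$ with $\mu\ge1+\mathbb P_0Y^2$. Make the following moves, in any order, while one is available:

- delete $l\in T$ if $\ell(T\setminus\{l\})\le\ell(T)+\mu$;
- add a set $G$ of at most two features if $\ell(T\cup G)<\ell(T)-3\mu$.

Then halve $\mu$ and repeat, ending with the level $\mu=\lambda$. Let $\hat S$ be the final set, let $\hat\beta$ minimize $\mathcal L$ on $\mathbb R^{\hat S}$, and put $\hat w=\varphi''(X^\top\hat\beta)$.

(b) (*Neighborhood estimation*) For each $j\in V$ and $\xi\subset V\setminus\{j\}$, let

$$R_j(\xi)=\min_{\theta\in\mathbb R^\xi}\mathbb P_N\,\hat w\,(X_j-X^\top\theta)^2.$$

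Start from $\xi=\hat S\setminus\{j\}$. Find the set $G\subset V\setminus\{j\}$ with $|G|\le2$ that minimizes $R_j(\xi\cup G)$. If $R_j(\xi\cup G)<(1-\gamma)R_j(\xi)$, add $G$ to $\xi$ and repeat. Call the final set $\hat\xi_j$.

(c) (*Subset regression*) On the main sample, take one Fisher scoring step from $\hat\beta$ in the GLM with features $D_j=\{j\}\cup\hat\xi_j$. Let $\tilde\beta_j$ be the resulting coefficient of $X_j$, and put

$$\hat\tau_j^2=\frac{\hat\sigma^2}{NR_j(\hat\xi_j)},\qquad\hat\sigma^2=\frac{\mathbb P_N\{Y-\varphi'(X^\top\hat\beta)\}^2}{\mathbb P_N\hat w}.$$

Report the interval $\tilde\beta_j\pm z_{1-\alpha/2}\hat\tau_j$ and the corresponding Wald *P*-value.

---

For linear regression, $\tilde\beta_j$ is the least squares coefficient in the subset model. If a required fit does not exist, the algorithm reports the whole real line. This event has probability tending to zero.

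Let $v_l$ be the minimum of $v(l\mid U\setminus\{l\})$ over admissible $U\ni l$. Call $l\in S_*$ *weak* if $\beta_l^2v_l<C_w\log p/n$, where the constant $C_w$ is specified in Section A.2.2. With $s_w$ the number of weak coefficients, define

$$r=s+(s_w+1)\log p,\qquad\text{so that } r\le2s\log p.\tag{6}$$

Let $\mathcal I=E\{\varphi''(X^\top\beta)XX^\top\}$. Besides (3) or (4), the theorem assumes sub-Gaussian features, bounded $\varphi''$ and $\varphi'''$, and, except in linear regression, a linear predictor with bounded second moment.

**Theorem 1** (Validity of Algorithm 1). *Consider the GLM (1) under Assumptions 1 to 3 of Appendix A. Let $\lambda=C_\lambda\log p/n$, where $C_\lambda$ is a sufficiently large constant. Suppose that $r\prec\sqrt n$, and choose $\gamma$ with*

$$\log p/n\prec\gamma\prec\log p/r^2.\tag{7}$$

*Then the following hold.*

*(i) With $\Phi$ the standard normal distribution function,*

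$$\max_{j\in V}\ \sup_{t\in\mathbb R}\left|P\{(\tilde\beta_j-\beta_j)/\hat\tau_j\le t\}-\Phi(t)\right|\to0.$$

*(ii) Uniformly in $j$, $\ \hat\tau_j^2\le\{1+o_P(1)\}\,\sigma^2(\mathcal I^{-1})_{jj}/N$.*

*(iii) With probability tending to one, $\max_j|D_j|\le C(s+1/\gamma)$. On the same event, step (a) fits $O\{sp^2\log(n+\mathbb P_0Y^2)\}$ GLMs with $O(s)$ features each, and step (b) makes $O(p^2/\gamma)$ least squares fits for each $j$.*

*The constants depend only on $K$, $\varphi$, $\pi$ and $C_\lambda$. In particular, they do not depend on the graph or on the condition number of $\Sigma$.*

The model may change with $n$, so the conclusions are uniform over any class that satisfies the hypotheses uniformly. Three remarks follow.

*Remark* 1 (Range of sparsity). By (6), the theorem applies whenever $s\prec\sqrt n/\log p$, whatever the sizes of the coefficients. Given a bound $s\le\bar s\prec\sqrt n/\log p$, one can take $\gamma=1/(\bar s\sqrt n)$. This range is optimal. Already for Gaussian linear regression with unknown well-conditioned $\Sigma$ and $s\le p^c$, $c<1/2$, the minimax interval length is of order $n^{-1/2}+s\log p/n$.[8]

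Now let the features be standardized and satisfy (4), and impose the condition $\min_{l\in S_*}|\beta_l|\ge c\sqrt{s\log p/n}$ of Reference 7. Weak coefficients can then occur only if $s$ is bounded, so $s_w=O(1)$. For $\log p\prec\sqrt n$ we recover the range $s\prec\sqrt n$ of that paper, without incoherence and without any condition on the degrees or edge strengths of the graph. The idea of counting only weak coefficients appears in Reference 9.

*Remark* 2 (Prediction). Theorem 2 in Appendix A shows that $|\hat S|\le Cs$ and $\|\hat\beta-\beta\|^2\le Cs\log p/n$ throughout the range $s\prec n/\log p$. This is the rate of best subset selection, and it is minimax optimal when $s\le p^{1-c}$.[21] Unlike the guarantee of Reference 14, it has no dependence on treewidth and does not require the graph.

*Remark* 3 (Sources of the construction). Forward-backward selection was analyzed under eigenvalue conditions in Reference 22. Inequality (5) is a version for pairs of the submodularity ratio of Reference 23. Enlarging the set of candidate features to overcome collinearity is the theme of Reference 15. Schur complements and electrical arguments for walk-summable models are used in Reference 17. The weighting in step (b) follows References 2 and 5, and a one-step fit after sample splitting is studied in Reference 24.

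## 4 | EXAMPLES

### 4.1 | Gaussian graphical models

A Gaussian graphical model is walk-summable if its partial correlations are nonnegative, if its graph is a forest, or if its precision matrix is strictly diagonally dominant.[18] By Lemma 1, such a model and all of its subvectors satisfy (3) with $K=1$. This covers random walks, first-order autoregressions with any correlation in $(-1,1)$, latent tree and one-factor models, and Gaussian free fields on arbitrary weighted graphs. For a standardized random walk, some adjacent features have correlation $1-O(1/p)$, so (4) fails already for $|U|=2$.

### 4.2 | Mixed graphical models

Suppose that some features are continuous, the others take values in $\{-1,1\}$, and the joint density is

$$f(x)\propto\exp(-x^\top Ax/2+h^\top x).\tag{8}$$

Each feature then follows a linear or logistic regression given the others. The diagonal entries of $A$ at binary nodes do not affect (8), and we set them to $1/4$.

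**Proposition 1.** *Suppose that $A$ is walk-summable and that each binary feature has variance at least $c_0>0$. Then Assumptions 1 and 2 hold with $K$ depending only on $c_0$.*

The continuous features in this model may be arbitrarily close to collinear.

### 4.3 | A confounder visible only through a pair

Let $e,Z_0,Z_1,\ldots,Z_p$ be independent standard normal variables, and set

$$X_1=Z_1,\quad X_2=Z_1+\epsilon Z_2,\quad X_3=Z_2+Z_3,\quad X_l=Z_l\ (l\ge4),\qquad Y=Z_2+e.$$

Then $Y=(X_2-X_1)/\epsilon+e$, so $\beta_3=0$. The covariance matrix of $(X_1,(X_2-X_1)/\epsilon,X_3,\ldots,X_p)$ has eigenvalues in $[1/3,3]$. Hence (3) holds with $K=3$, and Theorem 1 applies uniformly in $\epsilon>0$. In contrast, in any subset regression that omits $X_1$ or $X_2$, the population coefficient of $X_3$ tends to $1/2$ as $\epsilon\to0$.

Replacing $X_2$ by $Z_1+\epsilon Z_0$ gives a second model, in which $\beta_3=1/2$. For fixed $n$, the two datasets have the same limit as $\epsilon\to0$. An interval whose endpoints are continuous in the data at that limit therefore cannot be short and valid in both models. A valid method has to react to differences between nearly identical features, which is what the pair steps do.

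## 5 | DISCUSSION

With pair steps, MNR remains valid and computable under a structural condition on the graphical model in place of an eigenvalue condition. It no longer has to recover either the true model or the Markov blankets.

The result has limits. It concerns a modified algorithm that splits the sample, and the bound in Theorem 1(ii) exceeds the full-sample information bound by the factor $1/(1-\pi)$. Our assumptions do not formally contain those of Reference 7. That paper assumes curvature of the empirical loss, whereas we derive it from Assumptions 1 and 3, and we need $\log p\prec\sqrt n$. Assumption 1 excludes very rare or nearly identical binary features. As in the theorem of Reference 7, Poisson and Cox regression are not covered. The results of References 10 to 12 for dense coefficients are complementary to ours. We have not studied finite-sample performance.

## REFERENCES

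1. Zhang CH, Zhang SS. Confidence intervals for low dimensional parameters in high dimensional linear models. *J R Stat Soc Ser B*. 2014;76:217-242.
2. van de Geer S, Bühlmann P, Ritov Y, Dezeure R. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann Stat*. 2014;42:1166-1202.
3. Javanmard A, Montanari A. Confidence intervals and hypothesis testing for high-dimensional regression. *J Mach Learn Res*. 2014;15:2869-2909.
4. Cai TT, Guo Z, Ma R. Statistical inference for high-dimensional generalized linear models with binary outcomes. *J Am Stat Assoc*. 2023;118:1319-1332.
5. Belloni A, Chernozhukov V, Wei Y. Post-selection inference for generalized linear models with many controls. *J Bus Econ Stat*. 2016;34:606-619.
6. Liang F, Xue J, Jia B. Markov neighborhood regression for high-dimensional inference. *J Am Stat Assoc*. 2022;117:1200-1214.
7. Sun L, Liang F. Markov neighborhood regression for statistical inference of high-dimensional generalized linear models. *Stat Med*. 2022;41:4057-4078.
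8. Cai TT, Guo Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann Stat*. 2017;45:615-646.
9. Li S. Debiasing the debiased Lasso with bootstrap. arXiv:1711.03613.
10. Shah RD, Bühlmann P. Double-estimation-friendly inference for high-dimensional misspecified models. arXiv:1909.10828.
11. Liu L, Wang X, Wang Y. Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.
12. Xiong W, Chen Y, Long M, Li Q. Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550.
13. Zhang Y, Wainwright MJ, Jordan MI. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*; 2014.
14. Kelner J, Koehler F, Meka R, Rohatgi D. On the power of preconditioning in sparse linear regression. *FOCS*; 2021.
15. Kelner J, Koehler F, Meka R, Rohatgi D. Feature adaptation for sparse linear regression. *NeurIPS*; 2023.
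16. Kelner J, Koehler F, Meka R, Rohatgi D. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*; 2024.
17. Kelner J, Koehler F, Meka R, Moitra A. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*; 2020.
18. Malioutov DM, Johnson JK, Willsky AS. Walk-sums and belief propagation in Gaussian graphical models. *J Mach Learn Res*. 2006;7:2031-2064.
19. Boman EG, Chen D, Parekh O, Toledo S. On factor width and symmetric H-matrices. *Linear Algebra Appl*. 2005;405:239-248.
20. Foster RM. The average impedance of an electrical network. In: *Reissner Anniversary Volume*. Ann Arbor: Edwards; 1949:333-340.
21. Raskutti G, Wainwright MJ, Yu B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans Inf Theory*. 2011;57:6976-6994.
22. Zhang T. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans Inf Theory*. 2011;57:4689-4708.
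23. Das A, Kempe D. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*; 2011.
24. Vazquez O, Nan B. Debiased lasso after sample splitting for estimation and inference in high dimensional generalized linear models. arXiv:2302.14218.
25. Vershynin R. *High-Dimensional Probability*. Cambridge: Cambridge University Press; 2018.
26. Koltchinskii V, Mendelson S. Bounding the smallest singular value of a random matrix without concentration. *Int Math Res Not*. 2015;2015:12991-13008.
27. Bauerschmidt R, Bodineau T. A very simple proof of the LSI for high temperature spin systems. *J Funct Anal*. 2019;276:2582-2588.
28. Brascamp HJ, Lieb EH. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J Funct Anal*. 1976;22:366-389.

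## APPENDIX A

Write $L=\log p$. The letters $c$ and $C$ denote positive constants that may change from line to line. Shifting the features changes only the intercept, so we assume $EX_V=0$. Then $\|a\|^2=a_0^2+a_V^\top\Sigma a_V$.

### A.1 Matrices of width two

The first lemma is known.[17-19] We include its short proof.

**Lemma 1.** *A walk-summable matrix has width two. If $P$ has width two, then so do its principal submatrices and Schur complements, and $P\preceq2\operatorname{diag}(P)$.*

*Proof.* Let $A$ be walk-summable, and let $\bar A$ have the same diagonal and off-diagonal entries $-|A_{il}|$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $d=\bar A^{-1}\mathbf 1$ has positive entries, and $\operatorname{diag}(d)A\operatorname{diag}(d)$ is strictly diagonally dominant. It is therefore positive definite and a nonnegative combination of matrices $e_ie_i^\top$ and $(e_i\pm e_l)(e_i\pm e_l)^\top$, where the $e_i$ are the coordinate vectors. Undoing the scaling shows that $A$ has width two.

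Let $P=\sum_eq_eq_e^\top$. Restricting the $q_e$ handles principal submatrices. The bound $q_eq_e^\top\preceq2\operatorname{diag}(q_eq_e^\top)$ gives the last claim.

For Schur complements it suffices to eliminate the first index. Terms whose first coordinate vanishes are unchanged. Write the other vectors as $(\alpha_e,z_e)$, where $z_e$ has at most one nonzero entry. By Lagrange's identity they contribute

$$\sum_ez_ez_e^\top-\frac{(\sum_e\alpha_ez_e)(\sum_e\alpha_ez_e)^\top}{\sum_e\alpha_e^2}=\frac{\sum_{e<f}(\alpha_fz_e-\alpha_ez_f)(\alpha_fz_e-\alpha_ez_f)^\top}{\sum_e\alpha_e^2}.$$

Each vector on the right has at most two nonzero entries. ∎

The next lemma is the only place where (3) and (4) are used. Its three parts control additions, deletions and the size of the neighborhoods.

**Lemma 2.** *Let $T$ and $G$ be disjoint subsets of $V$. In (i) and (ii) let $U=T\cup G$. In (iii) let $U=T\cup G\cup\{j\}$ with $j\notin T\cup G$. Suppose that $U$ satisfies (3) or (4). Then the following hold with $C$ depending only on $K$.*

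*(i) Let $\Lambda$ be a linear functional that vanishes on $\mathbb R^T$. If $|\Lambda(a)|\le\eta\|a\|$ for all $l,l'\in G$ and $a\in\mathbb R^{T\cup\{l,l'\}}$, then $|\Lambda(a)|\le C\eta\sqrt{|G|}\,\|a\|$ for all $a\in\mathbb R^U$.*

*(ii) For $a\in\mathbb R^U$, $\ \sum_{l\in U}a_l^2\,v(l\mid U\setminus\{l\})\le C\|a\|^2$. Moreover, $v(l\mid T\setminus\{l\})\le Cv(l\mid U\setminus\{l\})$ for all but at most $4|G|$ indices $l\in T$.*

*(iii) If $G=G_1\cup\cdots\cup G_d$, then $\min_iv(j\mid T\cup G_i)\le Cd\,v(j\mid T\cup G)$.*

*Proof.* The intercept is orthogonal to the features and can be ignored.

Under (4), rescale the features to unit variance. Then $\|a\|_2^2\le K\|a\|^2$, and all residual variances within $U$ lie in $[1/K,1]$. This gives (ii) and (iii). Also $|\Lambda(a)|\le\eta\sum_{l\in G}|a_l|$, which gives (i).

Under (3), replacing $\Sigma_{UU}$ by $P^{-1}$ changes each squared norm and each residual variance by a factor of at most $K$. So assume $\Sigma_{UU}=P^{-1}$.

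(i) We have $\Lambda(a)=y^\top a_G$ for some $y$. The matrix $Q=P_{GG}$ has width two, say $Q=\sum_eq_eq_e^\top$, and

$$\min_{a_T}\|(a_T,a_G)\|^2=a_G^\top Q^{-1}a_G.$$

Apply the hypothesis with $a_G=q_e$ and the minimizing $a_T$. This gives $(y^\top q_e)^2\le\eta^2q_e^\top Q^{-1}q_e$, so $y^\top Qy\le\eta^2|G|$ by (5). Finally, $\Lambda(a)^2\le(y^\top Qy)(a_G^\top Q^{-1}a_G)\le\eta^2|G|\,\|a\|^2$.

(ii) We have $v(l\mid U\setminus\{l\})=1/P_{ll}$ and $P^{-1}\succeq\{2\operatorname{diag}(P)\}^{-1}$. This proves the first claim.

Next, $(\Sigma_{TT})^{-1}=P_{TT}-H$ with $H=P_{TG}P_{GG}^{-1}P_{GT}$. The matrix $H$ has rank at most $|G|$ and satisfies $0\preceq H\preceq P_{TT}\preceq2\operatorname{diag}(P_{TT})$. Hence $\sum_{l\in T}H_{ll}/P_{ll}\le2|G|$, and $H_{ll}>P_{ll}/2$ for at most $4|G|$ indices. For all other $l\in T$,

$$v(l\mid T\setminus\{l\})=1/(P_{ll}-H_{ll})\le2/P_{ll}.$$

(iii) Now write $P=\sum_eq_eq_e^\top$. By the variational formula for a Schur complement,

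$$\frac1{v(j\mid T\cup G_i)}=\min\{y^\top Py:y_j=1,\ y_{T\cup G_i}=0\}\ge\sum_{e:\ \operatorname{supp}(q_e)\subset\{j\}\cup T\cup G_i}q_{e,j}^2.$$

A vector with $q_{e,j}\ne0$ has at most one other nonzero entry, so it appears in the last sum for some $i$. Therefore $\sum_i1/v(j\mid T\cup G_i)\ge P_{jj}=1/v(j\mid T\cup G)$. ∎

### A.2 Proof of validity of Algorithm 1

Section A.2.1 states the assumptions and the concentration bounds. Sections A.2.2 and A.2.3 analyze steps (a) and (b), and Section A.2.4 proves Theorem 1.

#### A.2.1 Assumptions and concentration bounds

**Assumption 1.** The matrix $\Sigma$ is nonsingular, and $E\exp\{(X^\top a)^2/(K^2\|a\|^2)\}\le2$ for all $a\ne0$.

**Assumption 2.** Every admissible set satisfies (3) or (4).

**Assumption 3.** The function $\varphi$ is fixed, with $0<\varphi''\le K$ and $|\varphi'''|\le K$ on $\mathbb R$, and $1/K\le\sigma^2\le K$. Either $\varphi(t)=t^2/2$ (the linear case) or $\|\beta\|\le K$.

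Assumption 1 holds with an absolute constant for every nondegenerate Gaussian distribution.

Let $w=\varphi''(X^\top\beta)$ and $\varepsilon=Y-\varphi'(X^\top\beta)$. Given $X$, the error $\varepsilon$ has mean zero and variance $\sigma^2w$. It is sub-Gaussian, because (1) gives $\log E(e^{t\varepsilon}\mid X)\le K\sigma^2t^2/2$. Define

$$\mathcal E(a)=\mathcal L(\beta+a)-\mathcal L(\beta)+\mathbb P_0\,\varepsilon X^\top a.$$

Fix a sequence $M$ with $s\prec M\prec n/L$. Call a vector *sparse* if it has at most $M$ nonzero entries. Sets of size at most $M$ are admissible for large $n$.

**Lemma 3.** *Under Assumptions 1 and 3, $c\|a\|^2\le a^\top\mathcal Ia\le K\|a\|^2$ for all $a$. Moreover, the following hold with probability tending to one.*

*(i) Let $\mathbb P$ be either sample average, and let $0\le\omega(X)\le K$ be a fixed weight. For all sparse $a$,*

$$|(\mathbb P-E)\,\omega\,(X^\top a)^2|\le C\sqrt{ML/n}\,\|a\|^2,\qquad\max_{i\le n}|X^{(i)\top}a|\le C\sqrt{ML}\,\|a\|.$$

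*(ii) For all $|T|\le M$ and $a\in\mathbb R^{S_*\cup T}$,*

$$|\mathbb P_0\,\varepsilon X^\top a|\le C\sqrt{\nu_T}\,\|a\|,\qquad\nu_T=\{s+(|T\setminus S_*|+1)L\}/n.$$

*(iii) For all sparse $a$, $\mathcal E(a)\ge c\min(\|a\|^2,\|a\|)$. In the linear case, $\mathcal E(a)\ge\|a\|^2/4$.*

*Proof.* We use two standard facts.[25] First, an average of order $n$ independent centered variables with bounded sub-exponential norm is at most $C\sqrt{t/n}$ in absolute value, except with probability $2e^{-t}$, for $t\le n$. Second, the unit sphere of a $d$-dimensional inner product space has a $1/4$-net of size at most $9^d$. The supremum of the absolute value of a linear or quadratic form on the sphere is at most twice its maximum on the net. We take all nets in the norm $\|\cdot\|$, so no eigenvalue of $\Sigma$ enters.

For (i), there are at most $(p+1)^M$ supports. Take $t=CML$ and a union bound over supports and nets. For the maximum, use the sub-Gaussian tail and a further union bound over observations.

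For (ii), let $f=|T\setminus S_*|$. There are at most $p^f$ subspaces, each of dimension $s+f$. Take $t=C\{s+(f+1)L\}$ and sum the failure probabilities over $f$.

In the linear case, (iii) follows from (i), and $a^\top\mathcal Ia=\|a\|^2$. Otherwise we use the small-ball method.[26] By the Paley-Zygmund and Chebyshev inequalities, there are constants $c_1,B>0$ such that

$$P(|X^\top u|\ge1/2,\ |X^\top\beta|\le B)\ge c_1\quad\text{whenever }\|u\|=1.$$

Put $\kappa=\min_{|t|\le B+1}\varphi''(t)>0$. Then $u^\top\mathcal Iu\ge\kappa c_1/4$, and the upper bound on $\mathcal I$ is immediate.

As $u$ ranges over sparse vectors, these events have shatter coefficient at most $e^{CML}=e^{o(n)}$ on $2n$ points. By the Vapnik-Chervonenkis inequality, all of their pilot frequencies exceed $c_1/2$ with probability tending to one.

Now $\mathcal E(a)$ is an average of nonnegative first-order Taylor remainders of $\varphi$. If $\|a\|\le1$, every observation in the event for $u=a/\|a\|$ has remainder at least $\kappa\|a\|^2/8$. If $\|a\|>1$, convexity gives $\mathcal E(a)\ge\|a\|\,\mathcal E(a/\|a\|)$. ∎

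#### A.2.2 Accuracy of variable selection

**Theorem 2.** *Suppose that Assumptions 1 to 3 hold, $s\prec n/\log p$, and $C_\lambda$ is sufficiently large. With probability tending to one, step (a) makes $O(s)$ moves at each level, visits only sets of size $O(s)$, and ends with*

$$|\hat S|\le Cs,\qquad|S_*\setminus\hat S|\le2r/\log p,\qquad\|\hat\beta-\beta\|^2\le Cr/n.$$

*Proof.* Work on the event of Lemma 3. Until Step 4, the constants do not depend on $C_\lambda\ge1$. Call $T$ *small* if $|T|\le M/2$. By Lemma 3(i), for every $b$ and every sparse $a$,

$$\mathcal L(b+a)\le\mathcal L(b)+\nabla\mathcal L(b)^\top a+K\|a\|^2.\tag{A1}$$

*Step 1: fits on small sets.* Suppose first that $\|\beta\|\le K$. Then $\mathcal L(0)\le\mathcal L(\beta)+C$ by (A1) and Lemma 3(ii). Let $T$ be small, let $b\in\mathbb R^T$ satisfy $\mathcal L(b)\le\mathcal L(0)$, and put $\Delta=b-\beta$. Lemma 3 gives

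$$c\min(\|\Delta\|^2,\|\Delta\|)\le\mathcal E(\Delta)\le C+o(1)\|\Delta\|.$$

Thus $\|\Delta\|\le C$, and so $\mathcal E(\Delta)\ge c\|\Delta\|^2$. In the linear case the last bound holds directly.

In both cases $\mathcal L$ has a minimizer $b$ on $\mathbb R^T$. By Lemma 3(ii), its error $\Delta$ satisfies

$$\ell(T)-\mathcal L(\beta)\ge c\|\Delta\|^2-C\nu_T.\tag{A2}$$

*Step 2: sets at which no move is available.* Let $T$ be small, with no move available at a level $\mu\ge\lambda$. Put $m=|S_*\setminus T|$, $f=|T\setminus S_*|$, and $\Lambda(a)=\nabla\mathcal L(b)^\top a$. The functional $\Lambda$ vanishes on $\mathbb R^T$.

Let $a\in\mathbb R^{T\cup\{l,l'\}}$. By (A1), a suitable multiple of $a$ lowers the loss by at least $\Lambda(a)^2/(4K\|a\|^2)$. No addition is available, so this is at most $3\mu$. Convexity and Lemma 2(i), with $G=S_*\setminus T$, give

$$\ell(T)-\mathcal L(\beta)\le\Lambda(\Delta)\le C\sqrt{m\mu}\,\|\Delta\|.\tag{A3}$$

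With (A2), this yields $\|\Delta\|^2\le C(m\mu+\nu_T)$.

For $l\in T$, let $u$ attain $v(l\mid T\setminus\{l\})$. Then $b-b_lu\in\mathbb R^{T\setminus\{l\}}$. No deletion is available, so (A1) gives

$$\mu<Kb_l^2\,v(l\mid T\setminus\{l\}).$$

For $l\in T\setminus S_*$ we have $b_l=\Delta_l$. Summing over those of these indices that are not exceptional in Lemma 2(ii) gives $(f-4m)\mu\le C\|\Delta\|^2$. Therefore

$$f\mu+\|\Delta\|^2\le C\{m\mu+(s+L)/n+fL/n\}.$$

Since $L/n\le\mu/C_\lambda$, the last term can be absorbed on the left when $C_\lambda$ is large. We obtain

$$f\mu+\|\Delta\|^2\le C\{m\mu+(s+L)/n\}\le Cs\mu.\tag{A4}$$

Let $F_\mu(T)=\ell(T)+\mu|T|-\mathcal L(\beta)$. By (A3) and (A4), $F_\mu(T)\le C_1s\mu$ for a constant $C_1$.

*Step 3: the path.* At the first level, $F_\mu(\emptyset)\le\mathcal L(0)-\mathcal L(\beta)\le C\mu$. This follows from Step 1 when $\|\beta\|\le K$, and from $\mathcal L(0)-\mathcal L(\beta)\le\mathbb P_0Y^2/2$ in the linear case. Choose $C_2\ge2C_1$ so large that $F_\mu(\emptyset)\le C_2s\mu$.

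We show by induction that every visited $T$ is small and satisfies $F_\mu(T)\le C_2s\mu$ at the current level. For small $T$, we have $\nu_T\le(2s+|T|)\mu/C_\lambda$. So for large $C_\lambda$, (A2) gives

$$F_\mu(T)\ge\mu(|T|-s)/2.\tag{A5}$$

The induction hypothesis thus implies $|T|\le(2C_2+1)s$. The next set has at most two more elements, so it is small because $s\prec M$. A deletion does not increase $F_\mu$, and an addition lowers it by more than $\mu$. When a level ends, Step 2 gives $F_{\mu/2}(T)\le C_1s\mu\le C_2s\mu/2$. This completes the induction.

By (A5), each level has at most $(C_2+1)s$ additions. It therefore has $O(s)$ deletions.

*Step 4: the last level.* Take $T=\hat S$ and $\mu=\lambda$. For $l\in S_*\setminus T$ we have $\Delta_l=-\beta_l$. Lemma 2(ii) and (A4) give, for a constant $C_3$,

$$(m-s_w)C_wL/n\le C\|\Delta\|^2\le C_3(C_\lambda mL+s+L)/n.$$

Set $C_w=2C_3C_\lambda$. Then $mL\le2s_wL+s+L\le2r$, and (A4) gives $\|\Delta\|^2\le Cr/n$. ∎

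#### A.2.3 Size of the estimated neighborhoods

Assume now the hypotheses of Theorem 1. Since $sL\le r^2\prec n$, Theorem 2 applies. By (7), we can choose $M$ with $s+1/\gamma\prec M\prec n/L$.

Condition on a pilot sample for which the conclusions of Theorem 2 hold. Put $\Delta=\hat\beta-\beta$ and

$$\langle a,a'\rangle_w=\mathbb P_N\,\hat w\,(X^\top a)(X^\top a').$$

By Assumptions 1 and 3, $|E(\hat w-w)(X^\top a)^2|\le C\|\Delta\|\,\|a\|^2$. Apply Lemma 3(i) to the main sample with the weights $\hat w$, $w$ and $1$. With probability tending to one, uniformly over sparse $a$,

$$\|a\|_w^2=\{1+o(1)\}a^\top\mathcal Ia,\qquad\mathbb P_N\,w(X^\top a)^2=\{1+o(1)\}a^\top\mathcal Ia,\qquad\mathbb P_N(X^\top a)^2\le2\|a\|^2.\tag{A6}$$

By Chebyshev's inequality, we may also assume $\mathbb P_N(X^\top\Delta)^4\le C\|\Delta\|^4$. Let $\mathcal A$ be the event that Theorem 2, these bounds and the maximum bound in Lemma 3(i) all hold. This event does not depend on $j$ or on the responses in the main sample.

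Fix $j$ and write $R=R_j$. On $\mathcal A$, the norms $\|\cdot\|_w$ and $\|\cdot\|$ are comparable on sparse vectors, so $R(\xi)$ is comparable to $v(j\mid\xi)$.

Let $u\in\mathbb R^{\xi\cup\{j\}}$ satisfy $u_j=1$ and $\|u\|_w^2=R(\xi)$. The functional $\langle u,\cdot\rangle_w$ vanishes on $\mathbb R^\xi$, and for $G\not\ni j$,

$$R(\xi)-R(\xi\cup G)=\sup_{0\ne a\in\mathbb R^{\xi\cup G}}\langle u,a\rangle_w^2/\|a\|_w^2.\tag{A7}$$

Let $\delta(\xi)$ be the largest value of $1-R(\xi\cup G)/R(\xi)$ over $|G|\le2$, $G\not\ni j$. By (A7) and parts (i) and (iii) of Lemma 2, there is a constant $K_1\ge1$ such that

$$1-R(\xi\cup G)/R(\xi)\le K_1|G|\,\delta(\xi),\tag{A8}$$

$$\min_iR(\xi\cup G_i)\le K_1d\,R(\xi\cup G)\quad\text{if }G=G_1\cup\cdots\cup G_d.\tag{A9}$$

Both hold whenever $j\notin\xi\cup G$ and $|\xi\cup G|\le M-2$.

**Lemma 4.** *On $\mathcal A$, step (b) makes at most $C/\gamma$ additions for every $j$.*

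*Proof.* Let $h=2+\lceil\gamma^{-1}\log(40K_1^2)\rceil$ and $t=2h$. Suppose that $t$ additions are made, giving $\xi_0\subset\cdots\subset\xi_t$. These sets have size at most $Cs+2t\prec M$, so (A8) and (A9) apply.

The ratios $x_i=R(\xi_i)/R(\xi_t)$ decrease in $i$. Splitting $\xi_t\setminus\xi_0$ into singletons in (A9) shows that $x_1\le2K_1t$.

Let $1\le i\le h$, and suppose that $x_i\ge2K_1$. Put $d=\lfloor x_i/(2K_1)\rfloor\ge x_i/(4K_1)$. Split $\xi_t\setminus\xi_i$ into $d$ blocks, each of size at most

$$\lceil2t/d\rceil\le8K_1t/x_i+1\le10K_1t/x_i.$$

By (A9), adding one of these blocks to $\xi_i$ at least halves $R$. Then (A8) gives $\delta(\xi_i)\ge x_i/(20K_1^2t)$. Since $x_{i+1}=\{1-\delta(\xi_i)\}x_i$,

$$1/x_{i+1}\ge1/x_i+1/(20K_1^2t).$$

Either this holds for all $i=1,\ldots,h$, or $x_i<2K_1$ for some $i\le h$. In both cases $x_{h+1}\le40K_1^2$.

On the other hand, each of the last $h-1$ additions multiplies $R$ by less than $1-\gamma$. Hence $x_{h+1}\ge e^{\gamma(h-1)}>40K_1^2$, a contradiction. ∎

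#### A.2.4 Proof of Theorem 1

*Proof.* Step (a) has $O\{\log(n+\mathbb P_0Y^2)\}$ levels, and finding a move in either step takes $O(p^2)$ fits. So (iii) follows from Theorem 2 and Lemma 4.

Work on $\mathcal A$. All bounds below are uniform in $j$. Take $\xi=\hat\xi_j$, write $R=R(\xi)$, let $u$ be as above, and put $z=X^\top u$. The $j$th row of the inverse of the weighted Gram matrix on $D_j\cup\{0\}$ is $u^\top/R$. Therefore

$$\tilde\beta_j=\hat\beta_j+R^{-1}\mathbb P_N\,z\{Y-\varphi'(X^\top\hat\beta)\}.$$

By Taylor's theorem, $Y-\varphi'(X^\top\hat\beta)=\varepsilon-\hat wX^\top\Delta+\rho$, where $|\rho|\le K(X^\top\Delta)^2/2$.

Let $G=S_*\setminus D_j$ and $\Delta'=\Delta-\Delta_ju$. Then $\Delta'\in\mathbb R^{\xi\cup G}$ and $\langle u,\Delta\rangle_w=\Delta_jR+\langle u,\Delta'\rangle_w$. Hence

$$\sqrt{NR}\,(\tilde\beta_j-\beta_j)=\sqrt{N/R}\,\big\{\mathbb P_Nz\varepsilon-\langle u,\Delta'\rangle_w+\mathbb P_Nz\rho\big\}.\tag{A10}$$

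*The omitted features.* The stopping rule gives $\delta(\xi)\le\gamma$, and Theorem 2 gives $|G|\le2r/L$. By (A7) and (A8),

$$\langle u,\Delta'\rangle_w^2\le\chi R\,\|\Delta'\|_w^2,\qquad\chi=2K_1r\gamma/L,$$

and $\chi\to0$ by (7). Since $\Delta=\Delta'+\Delta_ju$,

$$\|\Delta\|_w^2\ge\min_x\|\Delta'+xu\|_w^2\ge(1-\chi)\|\Delta'\|_w^2.$$

By (A6) and Theorem 2, $\|\Delta\|_w^2\le Cr/n$. It follows from (7) that

$$\sqrt{N/R}\,|\langle u,\Delta'\rangle_w|\le C\sqrt{r^2\gamma/L}\to0.$$

*The Taylor remainder.* By (A6), $\mathbb P_Nz^2\le CR$. The Cauchy-Schwarz inequality gives

$$\sqrt{N/R}\,|\mathbb P_Nz\rho|\le C\sqrt N\,\|\Delta\|^2\le Cr/\sqrt n\to0.$$

*The leading term.* Step (b) does not use the responses in the main sample. Given the pilot sample and the main-sample features, $\sqrt{N/R}\,\mathbb P_Nz\varepsilon$ is therefore a sum of independent centered variables. By (A6), its variance is $\sigma^2\mathbb P_Nwz^2/R=\sigma^2\{1+o(1)\}$. By Lemma 3(i), the sum of the third absolute moments is at most

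$$C\,\frac{\max_i|z_i|}{\sqrt{NR}}\cdot\frac{\mathbb P_Nz^2}{R}\le C\sqrt{ML/n}\to0.$$

The Berry-Esseen theorem and (A10) show that $\sqrt{NR}\,(\tilde\beta_j-\beta_j)/\sigma$ converges to $N(0,1)$ in Kolmogorov distance, uniformly in $j$.

*The standard error.* We have $\mathbb P_N\varepsilon^2=\sigma^2Ew+o_P(1)$ and

$$\mathbb P_N\{\varphi'(X^\top\hat\beta)-\varphi'(X^\top\beta)\}^2\le2K^2\|\Delta\|^2\to0.$$

Taking $a$ to be the intercept vector in (A6) and Lemma 3 gives $\mathbb P_N\hat w=\{1+o(1)\}Ew$ and $Ew\ge c$. Thus $\hat\sigma/\sigma\to1$ in probability, which proves (i).

Finally, $u_j=1$ implies $u^\top\mathcal Iu\ge1/(\mathcal I^{-1})_{jj}$. Since $R=\{1+o(1)\}u^\top\mathcal Iu$, this proves (ii). ∎

### A.3 Proof of Proposition 1

*Proof.* Here we use the uncentered features in (8). Let $W$ be the continuous block and $Z$ the binary block, with matrix indices 1 and 2. Completing the square shows that $W+A_{11}^{-1}A_{12}Z$ is Gaussian, has covariance $A_{11}^{-1}$, and is independent of $Z$.

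Let $A'=A_{22}-A_{21}A_{11}^{-1}A_{12}$. By Lemma 1, $0\preceq A'\preceq A_{22}\preceq I/2$. Since $\|Z\|_2$ is constant, the law of $Z$ is proportional to $\exp(z^\top Jz/2+g^\top z)$ for some $g$, where $J=I/2-A'$ satisfies $0\preceq J\preceq I/2$.

We use the Gaussian decoupling of Reference 27. Let $\zeta$ be $J^{1/2}Z$ plus an independent standard Gaussian vector, and put $y=g+J^{1/2}\zeta$. Given $\zeta$, the $Z_l$ are independent with means $\tanh y_l$. The density of $\zeta$ is proportional to

$$\exp\Big\{-\|\zeta\|_2^2/2+\sum_l\log\cosh y_l\Big\},$$

and its negative logarithm has Hessian at least $I/2$. The Brascamp-Lieb inequality[28] therefore gives $\operatorname{Var}F(\zeta)\le2E\|\nabla F(\zeta)\|_2^2$ for smooth $F$.

Apply this to $F=\sum_la_l\tanh y_l$. The law of total variance then gives

$$\sum_la_l^2E\operatorname{sech}^2y_l\le\operatorname{Var}(a^\top Z)\le2\sum_la_l^2E\operatorname{sech}^2y_l.$$

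Taking $a=e_l$ shows that $E\operatorname{sech}^2y_l\ge c_0/2$. Hence $(c_0/2)I\preceq\operatorname{Cov}(Z)\preceq2I$.

The upper bound holds for every $g$, so it holds under every exponential tilt of $Z$. Thus $\log Ee^{a^\top(Z-EZ)}\le\|a\|_2^2$. Every linear form in $X$ is the sum of a constant, a centered linear form in $Z$, and an independent centered Gaussian variable. Assumption 1 follows.

Finally, let $A^+=A+\operatorname{diag}(0,I)$, which has width two. For $x=(x_1,x_2)$, put $Q(x)=\|A_{11}^{1/2}(x_1+A_{11}^{-1}A_{12}x_2)\|_2^2$. Then

$$x^\top\Sigma^{-1}x=Q(x)+x_2^\top\operatorname{Cov}(Z)^{-1}x_2,\qquad x^\top A^+x=Q(x)+x_2^\top(A'+I)x_2.$$

So $\Sigma$ and $(A^+)^{-1}$ agree in the semidefinite order up to a factor depending only on $c_0$. For any $U$, the inverse of $\{(A^+)^{-1}\}_{UU}$ is a Schur complement of $A^+$, and it has width two by Lemma 1. This proves (3). ∎
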